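# A three-point proof of convergence for the regularized incomplete oblique projections method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scolnik, Echebest and Guardarucci proved that their regularized incomplete oblique projections (RIOP) algorithm converges monotonically to the weighted least-squares solution nearest to the starting point. This note gives a short, self-contained proof for positive diagonal weights, matrices of any rank, and acceptance parameter $0<\gamma\le 1/2$. Every incomplete projection satisfies the Pythagorean identity up to an additive constant. Writing that identity at three points and cancelling the constant proves the theorem, with an explicit linear rate. The same three relations give linear convergence of the iterates for every $0<\gamma<1$.

*Keywords:* least-squares problems; minimum norm solution; regularization; incomplete projections; linear convergence

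## 1. Introduction

Tomographic reconstruction leads to large linear systems $Ax=b$, with $A\in\mathbb R^{m\times n}$, that often have no solution and deficient rank. For such systems, Scolnik et al. (2008b) consider the model

$$\min_{x\in\mathbb R^n}\ \tfrac12\|Ax-b\|_{D_m}^2+\tfrac12\|Mx\|_{D_n}^2, \tag{1}$$

where $M\in\mathbb R^{n\times n}$ is a smoothing matrix, $D_m$ and $D_n$ are positive-definite diagonal matrices, and $\|v\|_D^2=v^TDv$.

Their method goes back to the incomplete oblique projections algorithm of Scolnik et al. (2008a), whose extension to rank-deficient problems is treated in Scolnik et al. (2009). It alternates between two affine sets. Projecting onto one of them is trivial. The projection onto the other is approximated by an inner algorithm, ACCIM, which stops when a relative error test holds. RIOP is the version for (1).

The main result on RIOP is Theorem 1 of Scolnik et al. (2008b). Its proof derives a descent inequality from several orthogonality relations among the inner iterates. It then extracts a convergent subsequence and identifies the limit by means of two parts of Lemma 3 of Scolnik et al. (2008a). The proof below reaches the same descent inequality from the acceptance test and a single fact: the inner steps are normal to the target set. The inequality is then read as a contraction, so neither the subsequence nor the imported lemma is needed.

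Besides that inequality, several ingredients are known. Combining a relative error test with differences of squared distances is the pattern of the hybrid proximal extragradient method of Solodov and Svaiter (1999); see also Alves et al. (2024, Proposition 2.3). The test and the update in that method differ from those of RIOP. Keeping the error in the row space, where the residual controls it, is standard; Thao (2025, Section 3) presents it for alternating projections between affine subspaces. Lemma 2 below is the usual conjugate gradient induction (Hestenes and Stiefel, 1952), and its orthogonality statement for ACCIM is due to Scolnik et al. (2008a). No result of these papers is assumed.

Sections 2 and 3 describe the algorithms, and Section 4 contains the theorem and its proof.

## 2. Notation and projection algorithms

Write $[u;v]$ for vertical concatenation and $R(\cdot)$ for the range of a matrix. Put $D_{m+n}=\operatorname{diag}(D_m,D_n)$ and

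$$B=D_{m+n}^{1/2}[A;M],\qquad c=D_{m+n}^{1/2}[b;0].$$

Then (1) is the minimization of $\frac12\|Bx-c\|^2$.

RIOP was formulated for pairs $[x;r]$ in the norm induced by $D=\operatorname{diag}(I_n,D_{m+n})$. The change of variables $[x;r]\mapsto[x;D_{m+n}^{1/2}r]$ turns this norm into the Euclidean one, and oblique projections into orthogonal ones. We use the new variables throughout, so every distance between pairs below is a $D$-distance in the original variables. The two affine sets are

$$\mathcal P=\{[x;r]:Bx-r=c\},\qquad \mathcal Q=\{[x;0]:x\in\mathbb R^n\}.$$

Let $\nu_i^T$ be the $i$-th row of $[B,-I]$. Then $\mathcal P$ is the intersection of the hyperplanes $\langle\nu_i,y\rangle=c_i$, and its normal space is

$$\mathcal N=\operatorname{span}\{\nu_i\}=\{[B^Tv;-v]:v\in\mathbb R^{m+n}\}.$$

ACCIM uses fixed weights $w_i>0$. At an iterate $y^j\notin\mathcal P$ it forms the weighted sum of the projection steps onto these hyperplanes,

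$$d^j=\sum_i w_i\,\frac{c_i-\langle\nu_i,y^j\rangle}{\|\nu_i\|^2}\,\nu_i, \tag{2}$$

and sets

$$\hat d^0=d^0,\qquad \hat d^j=d^j-\frac{\langle d^j,\hat d^{j-1}\rangle}{\|\hat d^{j-1}\|^2}\,\hat d^{j-1}\quad(j\ge1),\qquad y^{j+1}=y^j+\lambda_j\hat d^j. \tag{3}$$

The step length $\lambda_j$ is determined by $\langle\hat d^j,p-y^{j+1}\rangle=0$ for $p\in\mathcal P$. Since $\hat d^j\in\mathcal N$, it does not depend on the choice of $p$.

## 3. The RIOP algorithm for the regularized problem

For $\hat p=[z;\mu]$, let $P(\hat p)=[z;Bz-c]$ be the point of $\mathcal P$ with the same first block. The following is Algorithm 2 of Scolnik et al. (2008b).

**Algorithm 1 (RIOP).**

*Initialization.* Choose $x^0\in\mathbb R^n$ and $0<\gamma<1$. Set $q^0=[x^0;0]$ and $p^0=P(q^0)$.

*Iterative step.* Given $p^k=[x^k;r^k]\in\mathcal P$ and $q^k=[x^k;0]$, run ACCIM from $y^0=q^k$ until an iterate $\hat p=y^j$ satisfies the acceptance condition

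$$\|P(\hat p)-\hat p\|^2\le\gamma\,\|p^k-\hat p\|^2. \tag{4}$$

Set $p^{k+1}=[x^{k+1};r^{k+1}]=P(\hat p)$ and $q^{k+1}=[x^{k+1};0]$.

**Remark 1.** Condition (4) is condition (12) of Scolnik et al. (2008b). They also write it, in their (14), as

$$\|P(\hat p)-\hat p\|^2\le\gamma\left(\|r^k\|^2-\|\hat p-q^k\|^2\right). \tag{5}$$

Lemma 2 shows that the two forms agree and that the inner loop stops. It has no other role in the proof.

## 4. Convergence of RIOP

Let $x^*$ be the solution of (1) nearest to $x^0$, and put

$$r^*=Bx^*-c,\qquad p^*=[x^*;r^*],\qquad q^*=[x^*;0].$$

The normal equations hold at $x^*$, and the solution set is $x^*+\ker B$. Hence

$$B^Tr^*=0,\qquad x^0-x^*\in(\ker B)^\perp=R(B^T). \tag{6}$$

Let $\sigma$ be the smallest positive singular value of $B$ (any positive number if $B=0$). Thus $\|Be\|\ge\sigma\|e\|$ for all $e\in R(B^T)$.

**Theorem 1.** *Let $\{p^k\}$ be generated by Algorithm 1 with $0<\gamma\le1/2$. Then:*

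*(i) The sequence $\{\|p^k-q^*\|^2\}$ is nonincreasing and bounded, hence convergent. It decreases strictly as long as $p^k\ne p^*$.*

*(ii) The sequence $\{p^k\}$ converges to $p^*$, and*

$$\|p^{k+1}-p^*\|^2\le\frac{1+\sigma^2}{1+2\sigma^2}\,\|p^k-p^*\|^2. \tag{7}$$

This is Theorem 1 of Scolnik et al. (2008b), with the rate (7) added.

### 4.1. Properties of the inner iteration

**Lemma 1.** *Let $\hat p=[z;\mu]$ be an ACCIM iterate started from $q^k$. Then $z-x^k\in R(B^T)$, and there is a number $t$ such that*

$$\|p-\hat p\|^2=\|p-q^k\|^2-t\qquad\text{for all }p\in\mathcal P. \tag{8}$$

*Proof.* By (2) and (3), all steps lie in $\mathcal N$. So $\hat p-q^k=[B^Tv;-v]$ for some $v$, which gives the first claim. For $p=[x;r]\in\mathcal P$ we have $\langle p,\hat p-q^k\rangle=\langle Bx-r,v\rangle=\langle c,v\rangle$. Therefore

$$\|p-q^k\|^2-\|p-\hat p\|^2=2\langle c,v\rangle+\|q^k\|^2-\|\hat p\|^2,$$

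which does not depend on $p$. ∎

**Lemma 2.** *ACCIM started from $q^k$ is well defined and satisfies (4) after at most $m+n$ steps. At each of its iterates, (4) and (5) are equivalent.*

*Proof.* Put $u^j=p^k-y^j$. By (2), $d^j=Gu^j$ for the symmetric matrix $G=\sum_i w_i\nu_i\nu_i^T/\|\nu_i\|^2$, and $\langle d^j,u^j\rangle>0$ whenever $y^j\notin\mathcal P$.

We show by induction on $j$ that the steps $\lambda_i\hat d^i$, $i<j$, are nonzero, mutually orthogonal, and orthogonal to $u^j$. This is vacuous for $j=0$. Assume it for $j$, with $y^j\notin\mathcal P$. By (3), the span $V$ of these steps contains $d^0,\dots,d^{j-1}$.

Since $u^j\perp V$, we have $\langle\hat d^j,u^j\rangle=\langle d^j,u^j\rangle>0$, so the next step is defined and nonzero. By symmetry of $G$, $\langle d^j,u^i\rangle=\langle u^j,d^i\rangle=0$ for $i<j$. Hence $d^j$ is orthogonal to $u^i-u^{i+1}=\lambda_i\hat d^i$ for $i\le j-2$, and (3) gives $\hat d^j\perp V$. So $u^{j+1}=u^j-\lambda_j\hat d^j$ is orthogonal to $V$, and it is orthogonal to $\hat d^j$ by the choice of $\lambda_j$. This completes the induction.

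As $\dim\mathcal N=m+n$, ACCIM reaches $\mathcal P$ within $m+n$ steps, and there the left side of (4) is zero. Finally, $u^j\perp y^j-q^k$ gives $\|p^k-y^j\|^2=\|r^k\|^2-\|y^j-q^k\|^2$, so (4) and (5) agree. ∎

### 4.2. Proof of Theorem 1

Put $e^k=x^k-x^*$, so that $r^k=r^*+Be^k$. By (6) and Lemma 1,

$$e^k\in R(B^T),\qquad \|r^k\|^2=\|r^*\|^2+\|Be^k\|^2. \tag{9}$$

Let $\hat p=[x^{k+1};\mu]$ be the point accepted at step $k$. Apply (8) to the three points $p^k$, $p^{k+1}$ and $p^*$:

$$\|p^k-\hat p\|^2=\|r^k\|^2-t, \tag{10}$$

$$\|p^{k+1}-\hat p\|^2\ge\|r^{k+1}\|^2-t, \tag{11}$$

$$\|e^{k+1}\|^2\le\|p^*-\hat p\|^2=\|e^k\|^2+\|r^*\|^2-t. \tag{12}$$

Each of the two inequalities only discards one block of a vector.

Since $\gamma\le1/2$, relations (4), (10) and (11) give

$$2\left(\|r^{k+1}\|^2-t\right)\le\|r^k\|^2-t.$$

Add this to (12). The constant $t$ cancels, and by (9) so does $\|r^*\|^2$. What remains is

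$$\|e^{k+1}\|^2+2\|Be^{k+1}\|^2\le\|e^k\|^2+\|Be^k\|^2. \tag{13}$$

The right side is $\|p^k-p^*\|^2$. Because $\|Be^{k+1}\|\ge\sigma\|e^{k+1}\|$, the left side is at least $\bigl(1+\frac{\sigma^2}{1+\sigma^2}\bigr)\|p^{k+1}-p^*\|^2$. This proves (7), and hence (ii). Part (i) follows from (7), since by (9)

$$\|p^k-q^*\|^2=\|p^k-p^*\|^2+\|r^*\|^2.\qquad∎$$

### 4.3. Larger acceptance parameters

Scolnik et al. (2008b) define the acceptance condition for $0<\gamma<1$, and impose the bound $1/2$ in order to cover rank-deficient problems. Convergence of the iterates does not require that bound.

**Theorem 2.** *Let $\{p^k\}$ be generated by Algorithm 1 with $0<\gamma<1$, and put $W_k=(1-\gamma)\|x^k-x^*\|^2+\gamma\|r^k-r^*\|^2$. Then*

$$W_{k+1}\le\frac{1-\gamma+\gamma\sigma^2}{1-\gamma+\sigma^2}\,W_k.$$

*In particular, $\{p^k\}$ converges R-linearly to $p^*$.*

*Proof.* Relations (9)–(12) hold for every $\gamma$. From (4), (10) and (11) we get $\|r^{k+1}\|^2-t\le\gamma(\|r^k\|^2-t)$. Adding $1-\gamma$ times (12) and using (9) gives

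$$W_{k+1}+(1-\gamma)\|Be^{k+1}\|^2\le W_k.$$

Also, $\|Be^{k+1}\|\ge\sigma\|e^{k+1}\|$ gives $\sigma^2W_{k+1}\le(1-\gamma+\gamma\sigma^2)\|Be^{k+1}\|^2$. Together these yield the stated factor, which is less than 1. ∎

For $\gamma>1/2$, Theorem 2 asserts the monotonicity of $W_k$, not that of the sequence in Theorem 1(i).

## 5. Conclusions

The convergence theorem for RIOP follows from identity (8), evaluated at the current iterate, the next iterate and the solution. That identity uses only $\hat p-q^k\in\mathcal N$. Theorems 1 and 2 therefore remain true if ACCIM is replaced by any inner method that starts at $q^k$, moves along combinations of the rows $\nu_i$, and returns a point satisfying (4). Kaczmarz and Cimmino iterations stopped by (4) are examples. The conjugacy of the ACCIM directions serves only to bound the length of the inner loop and to rewrite the test as (5).
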